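# A Short Proof of Sancetta's Theorem on Shrinking Nonparametric Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonparametric density estimator on $\mathbb{R}^K$, consistent or not, can be shrunk towards a parametric model with a cross-validated weight. Sancetta (2013) bounds the error of this weight and the $L_2$ loss of the resulting estimator. We give a short proof from one second moment calculation, Hölder's inequality and the triangle inequality. The assumptions are Sancetta's conditions, together with four stochastic bounds that his proof treats as consequences of them. Examples show that the theorem is false if any one of the four is left out. The proof also removes a factor from the loss bounds and gives a rate that does not depend on the number of cross-validation blocks.

**Key words:** Cross-Validation, Integrated Square Error, Oracle Inequality, Parametric Model, Shrinkage.

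**Mathematics Subject Classifications:** 62G07, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb{R}^K$, and let $\hat f_n$ be a nonparametric estimator of $f$. For large $K$, the variance of $\hat f_n$ can be substantial at any realistic sample size. One remedy is to average $\hat f_n$ with a fitted parametric density, even a misspecified one. Sancetta (2013, Theorem 1) studies this average when the weight is chosen by cross-validation. He compares it with the ideal average without requiring $\hat f_n$ to be consistent.

Such averages go back to Olkin and Spiegelman (1987), who choose the weight by likelihood (see also Mazo and Portier, 2018). The criterion used here is least squares cross-validation (Rudemo, 1982, Bowman, 1984). Rigollet and Tsybakov (2007) prove oracle inequalities for convex combinations when $f$ is bounded and the weights are fitted on a separate sample. Arlot and Lerasle (2016) compute the variance of $V$-fold criteria for projection estimators. In Sancetta's setting $f$ may be unbounded, and a single sample is used for both estimators and for the weight.

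The only earlier proof of the theorem known to us is the original one, which has six lemmata. It expands three terms of the estimated weight separately. It then symmetrises the cross-validation term, writes it as a U-statistic of blocks, and compares both this term and its target with their common mean. The delta method assembles the pieces, and the loss is bounded through the error in the weight.

The proof below rests on three observations.

1. Once the cross-validation term is centred at its random target, most of its summands are orthogonal. No symmetrisation or U-statistic formula is needed.
2. The error in the weight satisfies an exact identity, which replaces the expansions of the ratio and the delta method.
3. The loss bounds follow from the fact that the estimated weight minimises a quadratic. They do not require the error in the weight.

The tools are classical. The use of Hölder's inequality for the parametric term is Sancetta's. Counting covariances by shared indices goes back to Hoeffding (1948), and conditional centring is familiar in the study of cross-validation (e.g. Stone, 1984). The first step of the loss bound is the usual inequality for a minimiser of empirical risk, as in Rigollet and Tsybakov (2007, proof of Theorem 2.2). No result from these papers is used without proof.

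Throughout, $\|\cdot\|_s$ is the $L_s$ norm for Lebesgue measure, $\|\cdot\|=\|\cdot\|_2$, and $\langle u,v\rangle=\int uv$. We write $\mathbb{P}u=\langle u,f\rangle$ and $\mathbb{P}_nu=n^{-1}\sum_i u(X_i)$. The variable $X$ has density $f$ and is independent of the sample, and $\mathbb{E}_X$ integrates over $X$ alone. Maximum and minimum are $\vee$ and $\wedge$, and $\gtrsim$ hides a positive constant.

## 2 Shrinking the Density Estimator

Let $(g_\theta)_{\theta\in\Theta}$ be a family of densities, differentiable in $\theta$, with $\Theta\subset\mathbb{R}^S$ compact. Let $\theta_0$ be the pseudo true parameter and $\hat\theta$ its estimator. We take $\hat f_n\in L_2$, so that its loss is finite, and put

$$g=g_{\theta_0},\qquad \hat g=g_{\hat\theta},\qquad e=\hat g-g,\qquad d=g-\hat f_n,\qquad \hat d=\hat g-\hat f_n .$$

Sancetta's conditions are as follows.

**Condition 1** *$|\hat\theta-\theta_0|=O_p(n^{-1/2})$.*

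**Condition 2** *For some open ball $B_0$ around $\theta_0$ and conjugate exponents $1\le p'\le 2\le p\le\infty$, we have $\|\hat f_n\|_{p'}<\infty$ a.s. and*

$$\sup_{\theta\in B_0}\left(\|g_\theta\|_p+\|\nabla g_\theta\|_p+\mathbb{P}g_\theta^2+\mathbb{P}|\nabla g_\theta|\right)<\infty .$$

**Condition 3** *$\hat f_n(x)=n^{-1}\sum_{j=1}^n\psi_n(x,X_j)$, with $\mathbb{E}\psi_n(X_1,X_2)^2<\infty$ for each $n$.*

**Condition 4** *$g\ne\hat f_n$ for each $n$, and $\|f\|<\infty$.*

The dimension $K$ may grow with $n$. The bounds on $f$ and $g_\theta$ are then understood to be uniform in $n$.

The original proof uses these conditions in the sense of the following four bounds, and so does ours.

- **(A)** $\|\hat f_n\|_{p'}=O_p(1)$. This is used in Sancetta's Lemmata 2 and 3.
- **(B)** $\mathbb{P}_n\nabla g_{\theta_*}=O_p(1)$, where $\theta_*$ is the intermediate point in the mean value formula $\mathbb{P}_ne=(\hat\theta-\theta_0)'\,\mathbb{P}_n\nabla g_{\theta_*}$. This is used in his Lemma 4.
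- **(C)** $1/\|g-\hat f_n\|=O_p(1)$. This is used in his Lemma 6.
- **(D)** $\|\hat g-g\|=O_p(n^{-1/2})$. This is used in the last step of his proof.

**Remark 1** *Bounds (A) and (C) are uniform versions of requirements in Conditions 2 and 4. Bound (B) holds if $\mathbb{P}\sup_{\theta\in B_0}|\nabla g_\theta|<\infty$. By (7) below, (D) holds if $\sup_{\theta\in B_0}\|\nabla g_\theta\|<\infty$, so it is automatic for $p=2$. We list the four bounds because they do not follow from the literal wording of the conditions, and the theorem fails without them (Section 3).*

Split $\{1,\dots,n\}$ into $V\ge2$ blocks of size $nq$, where $q=1/V$ may depend on $n$, and put $m=n(1-q)\ge n/2$. Let $I$ be the set of the $nm$ ordered pairs $(i,j)$ whose entries lie in different blocks. The leave out estimator of $\mathbb{P}\hat f_n$ is

$$U_n=\frac1{nm}\sum_{(i,j)\in I}\psi_n(X_i,X_j). \tag{1}$$

Define

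$$a_n=\frac{\langle d,f-\hat f_n\rangle}{\|d\|^2},\qquad \hat a_n=\frac{\mathbb{P}_n\hat g-U_n-\langle\hat d,\hat f_n\rangle}{\|\hat d\|^2}, \tag{2}$$

with $\hat a_n=0$ if $\hat d=0$. The ideal weight is $\alpha_n=(a_n\vee0)\wedge1$ and the feasible weight is $\hat\alpha_n=(\hat a_n\vee0)\wedge1$. Finally, let

$$\sigma_n^2=Var\left(\mathbb{E}_X\psi_n(X_1,X)\right),\qquad \tau_n^2=Var\left(\psi_n(X_1,X_2)\right),$$

$$\zeta_n=1+Var\left(\mathbb{E}_X\psi_n(X,X_1)\right)+\sigma_n^2+\frac{\tau_n^2}{nq}. \tag{3}$$

**Theorem 1** *Under Conditions 1–4 and (A)–(C),*

$$\hat\alpha_n=\alpha_n+O_p\left(\sqrt{\zeta_n/n}\right), \tag{4}$$

$$\left\|\hat\alpha_n\hat g+(1-\hat\alpha_n)\hat f_n-f\right\|\le\left\|\hat f_n-f\right\|+O_p\left(\sqrt{\zeta_n/n}\right). \tag{5}$$

*If (D) also holds, then*

$$\left\|\hat\alpha_n\hat g+(1-\hat\alpha_n)\hat f_n-f\right\|\le\left\|\alpha_ng+(1-\alpha_n)\hat f_n-f\right\|+O_p\left(\sqrt{\zeta_n/n}\right). \tag{6}$$

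*Without (D), inequality (6) holds with $\|\hat g-g\|$ added to its right hand side.*

**Remark 2** *Sancetta states (5) and (6) "in probability" with the remainder $C(1+\|\hat f_n-f\|)\sqrt{\zeta_n/n}$. The factor $1+\|\hat f_n-f\|$ is not needed here. As in his proof, the statement is one of stochastic order: for each $\delta>0$ there is a $C$ for which the inequality has probability at least $1-\delta$ when $n$ is large. Our $C$ depends on $\hat f_n$ only through (C). If $\|g-f\|$ is bounded away from zero, it does not depend on $\hat f_n$ at all.*

## 3 Discussion and Examples

This section shows that none of (A)–(D) can be omitted, even with Sancetta's larger remainder. It is not used in the proof of Theorem 1.

Each example satisfies Conditions 1–4 and three of the four bounds. We take $\psi_n(x,y)=\hat f_n(x)$ nonrandom, so that $U_n=\mathbb{P}_n\hat f_n$ and $\zeta_n\le1+2\mathbb{P}\hat f_n^2$. In every case $\zeta_n$ and $\|\hat f_n-f\|$ are bounded, so the remainders in question are $O_p(n^{-1/2})$.

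**Example 1 (Bound (C)).** Let $f(x)=\frac34x^{-1/4}$ on $(0,1)$, $g_\theta\equiv f$, $\hat\theta=\theta_0$ and $p=2$. Let $\hat f_n=f+s_n$, where $s_n$ is the indicator of $(0,n^{-1/2})$. Then $\alpha_n=1$ and the ideal loss is zero. Since $\mathbb{P}s_n=n^{-3/8}$, the binomial central limit theorem gives

$$\hat a_n=1-n^{1/2}(\mathbb{P}_n-\mathbb{P})s_n=1-n^{-3/16}Z_n,$$

with $Z_n$ asymptotically standard normal. On the event $Z_n\ge1$, the error in the weight is at least $n^{-3/16}$, and the loss $(1-\hat\alpha_n)\|s_n\|$ is at least $n^{-7/16}$. Thus (4) and (6) fail.

**Example 2 (Bounds (D) and (A)).** Let $f$ be the standard Cauchy density and

$$g_\theta(x)=f(x)\left(1+\sin(\theta x|x|)\right),\qquad |\theta|\le1,\quad\theta_0=0,\quad\hat\theta=n^{-1/2}.$$

These are densities because the perturbation is odd. Also $|\nabla g_\theta|\le1/\pi$, so we may take $p=\infty$, and (B) holds. As $g=f$, we have $a_n=1$ and the ideal loss is zero. On $[n^{1/4}/2,n^{1/4}]$ we have $e\gtrsim n^{-1/2}$, so $\|e\|\gtrsim n^{-3/8}$.

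First let $\hat f_n$ be the standard normal density. Then (A)–(C) hold, and $\hat\alpha_n\to1$ in probability by (4). The odd part of $\hat\alpha_n\hat g+(1-\hat\alpha_n)\hat f_n-f$ is $\hat\alpha_ne$, so the loss is at least $\hat\alpha_n\|e\|$. Thus (6) fails without (D).

Next let $\hat f_n=f-e/\|e\|$. Then $\|d\|=1$, so (B) and (C) hold. Lemma 2 and identity (10) below do not use (A), and they give

$$(1+\|e\|)^2(1-\hat a_n)=\|e\|+\|e\|^2+O_p(n^{-1/2}).$$

Thus (4) fails if (A) is removed from its hypotheses (A)–(C). This second case is narrower than the others, because (D) fails too. That is unavoidable: under (D), bound (A) is redundant (Section 4). So, wherever we say that (A) cannot be omitted, we mean from the hypotheses of (4), which do not include (D).

**Example 3 (Bound (B)).** Let $\Theta=[-1,1]^2$ and $Q=(0,1)^2$. For $x\in Q$ put

$$h_\theta(x)=\log\log\frac{27}{|x-\theta|^2+\exp(-\exp(|x|^{-3}))}.$$

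Write $r=|x-\theta|$. Since $t\log(27/t)$ increases on $(0,9)$,

$$\log\log3\le h_\theta(x)\le\log\log\frac{27}{r^2},\qquad|\nabla h_\theta(x)|\le\frac{2}{r\log(27/r^2)}.$$

Hence, uniformly in $\theta$, $h_\theta$ is bounded in $L_3(Q)$ and $\nabla h_\theta$ in $L_2(Q)$. By uniform integrability, $\int_Qh_\theta$ is continuously differentiable, and the densities $\gamma_\theta=h_\theta/\int_Qh_\theta$ on $Q$ obey the same two norm bounds.

Let $u$ be the uniform density on $(2,3)^2$, and set

$$g_\theta=\tfrac12(\gamma_\theta+u),\qquad\hat f_n=f=\tfrac13(\gamma_0+2u).$$

Then $\theta_0=0$ minimises the Kullback–Leibler divergence, Condition 2 holds with $p=2$, and $\alpha_n=0$. Let $\hat\theta$ be the observation in $Q$ nearest to the origin, or $0$ if there is none. Condition 1 holds because $f$ is bounded below on $Q$, and so (A), (C) and (D) all hold.

However, $h_x(x)\ge|x|^{-3}$, so $\mathbb{P}_n\hat g\gtrsim n^{-1}|\hat\theta|^{-3}\to\infty$ in probability. The other terms in $\hat a_n$ are $O_p(1)$. With probability tending to one, therefore, $\hat\alpha_n=1$ and the loss is $\|\hat g-f\|\ge1/6$. Thus (4), (5) and (6) all fail.

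## 4 Further Remarks

The proof uses $\zeta_n$ only through Lemma 1 and the fact that $\zeta_n\ge1$. Theorem 1 therefore remains true with $\zeta_n$ replaced by the smaller quantity $1+\sigma_n^2+\tau_n^2/n$, which does not involve $q$. Leaving out one observation has the same guarantee as leaving out a fixed fraction of the sample. This agrees with the mild dependence on $V$ found by Arlot and Lerasle (2016) for projection estimators.

The loss bounds do not use (A). By (11), they do not need (C) either when $\|g-f\|$ is bounded away from zero, as it is for a fixed misspecified model.

Under (D), bound (A) can also be dropped from (4). Indeed, by the Cauchy–Schwarz inequality the inner product in (10) is then $O_p(n^{-1/2})(1+\|\hat d\|)$, and it is divided by $\|\hat d\|^2$.

## 5 Proof of Theorem 1

We start with the cross-validation term.

**Lemma 1** *Under Condition 3,*

$$\mathbb{E}\left(U_n-\mathbb{P}\hat f_n\right)^2\le\frac{\sigma_n^2}{n}+\frac{4\tau_n^2}{n^2}\le\frac{4\zeta_n}{n}.$$

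**Proof.** Each $j$ is the second entry of exactly $m$ pairs in $I$, so

$$U_n-\mathbb{P}\hat f_n=\frac1{nm}\sum_{(i,j)\in I}D_{ij},\qquad D_{ij}=\psi_n(X_i,X_j)-\mathbb{E}_X\psi_n(X,X_j).$$

Given all observations except $X_i$, the variable $D_{ij}$ has mean zero. Hence $\mathbb{E}D_{ij}D_{kl}=0$ unless $i\in\{k,l\}$ and $k\in\{i,j\}$. For fixed $(i,j)$, two kinds of pair $(k,l)$ remain.

- The pairs $(i,j)$ and $(j,i)$ each contribute at most $\mathbb{E}D_{12}^2\le\tau_n^2$.
- The $m-1$ pairs $(i,l)$ with $l\ne j$ each contribute $\sigma_n^2$. Indeed, given $X_i$, the two factors are independent with common mean $\mathbb{E}_X\psi_n(X_i,X)-\mathbb{E}\psi_n(X_1,X_2)$.

The second moment is thus at most $(m\sigma_n^2+2\tau_n^2)/(nm)$, and $m\ge n/2$. ■

The whole sampling error in the numerator of $\hat a_n$ is the number

$$\varepsilon_n=(\mathbb{P}_n-\mathbb{P})\hat g-(U_n-\mathbb{P}\hat f_n).$$

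**Lemma 2** *Under Conditions 1–4 and (B), $\langle e,u\rangle=O_p(n^{-1/2})$ for any random $u$ with $\|u\|_{p'}=O_p(1)$, and in particular for $u=f,g,\hat g$. Moreover, $\|e\|=o_p(1)$ and $\varepsilon_n=O_p(\sqrt{\zeta_n/n})$.*

**Proof.** With probability tending to one, $\hat\theta\in B_0$. Integrating the gradient from $\theta_0$ to $\hat\theta$ and using Minkowski's inequality,

$$\|e\|_p\le|\hat\theta-\theta_0|\sup_{\theta\in B_0}\|\nabla g_\theta\|_p=O_p(n^{-1/2}). \tag{7}$$

Hölder's inequality gives the first claim. The densities $f,g,\hat g$ are bounded in $L_1$ and in $L_2$ or $L_p$, hence in $L_{p'}$ and $L_2$. So $\mathbb{P}e=\langle e,f\rangle$ and $\|e\|^2=\langle e,\hat g-g\rangle$ are $O_p(n^{-1/2})$. Now write

$$\varepsilon_n=(\mathbb{P}_n-\mathbb{P})g+\mathbb{P}_ne-\mathbb{P}e-(U_n-\mathbb{P}\hat f_n).$$

The first term is $O_p(n^{-1/2})$ by Chebyshev's inequality, and the second by (B) and Condition 1. Lemma 1 bounds the last. ■

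**Proof of Theorem 1.** By (2) and the definition of $\varepsilon_n$,

$$\hat a_n\|\hat d\|^2=\langle\hat d,f-\hat f_n\rangle+\varepsilon_n. \tag{8}$$

Since $\hat d=d+e$, bound (C) and Lemma 2 give

$$1/\|\hat d\|=O_p(1). \tag{9}$$

*The weight.* We have $a_n\|\hat d\|^2=\langle d,f-\hat f_n\rangle+a_n\langle e,d+\hat d\rangle$. Subtracting this from (8),

$$(\hat a_n-a_n)\|\hat d\|^2=\varepsilon_n+\left\langle e,\;f-\hat f_n-a_n(d+\hat d)\right\rangle. \tag{10}$$

Here $|a_n|\le\|f-\hat f_n\|/\|d\|\le1+\|f-g\|/\|d\|=O_p(1)$. By (A) and Lemma 2, the right hand side of (10) is $O_p(\sqrt{\zeta_n/n})$. Truncation to $[0,1]$ does not increase distances, so (9) gives (4).

*The loss.* Put $r_t=t\hat g+(1-t)\hat f_n-f$ and $s=\hat\alpha_n$. By (8), $\|r_t\|^2-2t\varepsilon_n$ equals $\|\hat d\|^2(t-\hat a_n)^2$ plus a term free of $t$, so $s$ minimises it on $[0,1]$. (If $\hat d=0$, then $r_s=r_t$ and (11) below is trivial.) For every $t\in[0,1]$, therefore,

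$$\|r_s\|^2-\|r_t\|^2\le2|s-t|\,|\varepsilon_n|.$$

Let $M=\|\hat d\|\vee\|\hat g-f\|$. Since

$$(s-t)\hat d=r_s-r_t,\qquad(s-t)(\hat g-f)=(1-t)r_s-(1-s)r_t,$$

the triangle inequality gives $|s-t|M\le\|r_s\|+\|r_t\|$. Substituting and cancelling $\|r_s\|+\|r_t\|$, which we may assume positive,

$$\|r_s\|\le\|r_t\|+\frac{2|\varepsilon_n|}{M}. \tag{11}$$

The last term is $O_p(\sqrt{\zeta_n/n})$ by Lemma 2 and (9). Taking $t=0$ gives (5). Taking $t=\alpha_n$ and using

$$\|r_{\alpha_n}\|\le\|\alpha_ng+(1-\alpha_n)\hat f_n-f\|+\|\hat g-g\|$$

gives (6) with the additional term $\|\hat g-g\|$. Under (D), this term is absorbed in the remainder. ■

## References

[1] Arlot, S. and M. Lerasle (2016) Choice of V for V-Fold Cross-Validation in Least-Squares Density Estimation. Journal of Machine Learning Research 17. arXiv:1210.5830.

[2] Bowman, A.W. (1984) An Alternative Method of Cross-Validation for the Smoothing of Density Estimates. Biometrika 71, 353-360.

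[3] Hoeffding, W. (1948) A Class of Statistics with Asymptotically Normal Distribution. Annals of Mathematical Statistics 19, 293-325.

[4] Mazo, G. and F. Portier (2018) Parametric versus Nonparametric: The Fitness Coefficient. arXiv:1806.05830.

[5] Olkin, I. and C. Spiegelman (1987) A Semiparametric Approach to Density Estimation. Journal of the American Statistical Association 82, 858-865.

[6] Rigollet, P. and A.B. Tsybakov (2007) Linear and Convex Aggregation of Density Estimators. Mathematical Methods of Statistics 16, 260-280. Numbering follows arXiv:math/0605292.

[7] Rudemo, M. (1982) Empirical Choice of Histograms and Kernel Density Estimators. Scandinavian Journal of Statistics 9, 65-78.

[8] Sancetta, A. (2013) Weak Conditions for Shrinking Multivariate Nonparametric Density Estimators. Journal of Multivariate Analysis 115, 285-300. Statements and numbering follow the manuscript of August 24, 2012.

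[9] Stone, C.J. (1984) An Asymptotically Optimal Window Selection Rule for Kernel Density Estimates. Annals of Statistics 12, 1285-1297.
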